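# NECESSARY AND SUFFICIENT CONDITIONS FOR UNIFORM EMPIRICAL BAYES ESTIMATION OF NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine the classes of separable rules whose best member can be matched in average risk, uniformly over all vectors of normal means. For an arbitrary class, a combinatorial dimension gives the exact limit of the minimax regret and controls from both sides the sample size needed to approach it. The limit is the same for constant, independent and dependent means. For priors restricted through their supports, uniform asymptotic optimality is equivalent to a simple geometric condition. The kernel estimator of Zhang (1997) matches every local class that can be matched at all. On the other hand, some uniformly solvable problems cannot be solved within any Glivenko-Cantelli class of rules.

*Key words and phrases:* Asymptotic optimality, compound estimation, empirical Bayes, minimax regret, partial concept class, shattering.

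## 1. Introduction

Let $X_j=\theta_j+Z_j$, $1\le j\le n$, where the $Z_j$ are independent $N(0,1)$ variables, independent of the means. The means are constants in the compound problem of Robbins (1951), and independent and identically distributed (IID) in the empirical Bayes (EB) problem of Robbins (1956). Put $G_n(x)=n^{-1}\sum_jP\{\theta_j\le x\}$. A separable estimator $t(X_j)$ has average risk $\int r(\theta,t)dG_n(\theta)$, where

$$r(\theta,t)=E\{t(\theta+Z)-\theta\}^2,\qquad Z\sim N(0,1).\tag{1}$$

The smallest such risk is the Bayes risk $B(G_n)$. With $\varphi$ the standard normal density,

$$B(G)=1-\int\frac{(f_G')^2}{f_G},\qquad f_G(x)=\int\varphi(x-\theta)dG(\theta).$$

Zhang (1997) studied which of these risks can be approached *uniformly* in $G_n$, without tail conditions. His Example 1 shows that $B(G_n)$ cannot be, even over the class $\mathcal G(M)$ of priors whose atoms are at least $M$ apart, $M$ large. He then gave three targets that can: the risk of a truncated Bayes rule, the risk of the best linear rule, and $B(G_n)$ itself over the class $\mathcal G_m$ of priors with $m=o(\sqrt{n/\log n})$ atoms. What separates the attainable targets from the others? Is the mechanism of his Example 1 the only obstruction?

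To treat classes of rules and classes of priors together, let a *rule* be a Borel function $t$ accompanied by a nonempty Borel set of means, its *scope*. We keep (1) on the scope and set $r(\theta,t)=\infty$ elsewhere, so that we compete with $t$ only when all the means lie in its scope. For a nonempty class $\mathcal T$ of rules, let $\epsilon_n(\mathcal T)$ be the infimum of the $\epsilon\ge0$ for which some estimator satisfies

$$\frac1n\sum_{j=1}^nE(\widehat\theta_j-\theta_j)^2\le\inf_{t\in\mathcal T}\int r(\theta,t)dG_n(\theta)+\epsilon\tag{2}$$

for all constants $\theta_1,\ldots,\theta_n$. Integrating for each fixed $t$ extends (2) to every joint distribution of the means. Define $\epsilon_n^{EB}(\mathcal T)$ by requiring (2) only for IID means. Then $0\le\epsilon_n^{EB}\le\epsilon_n\le1$, the last bound coming from $\widehat\theta_j=X_j$.

Much is known about particular classes. Donoho and Johnstone (1995) and Bellec and Zhang (2021) tuned estimators by unbiased estimates of risk, and Chen, Lei, Sudijono, Sun and Xie (2025) treated Vapnik-Chervonenkis classes of selection rules. Under conditions on the tails or the support of $G_n$, the Bayes rule was approximated by Brown and Greenshtein (2009), Jiang and Zhang (2009) and Saha and Guntuboyina (2020). Polyanskiy and Wu (2021) and Chen and Wu (2026) together determined the order of the EB regret for priors on a fixed interval. We know of no earlier condition that is necessary and sufficient for a general class.

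In this paper we find $\lim\epsilon_n(\mathcal T)$ for every $\mathcal T$, and show that a positive limit always comes from one finite estimation problem repeated at many distant locations. The closest methods belong to learning theory, in particular the scale-sensitive dimensions of Alon, Ben-David, Cesa-Bianchi and Haussler (1997) and the partial concepts of Alon, Hanneke, Holzman and Moran (2021). Bressan et al. (2025) described attainable classification losses through shattered sets of labels. In those problems the training labels are observed, whereas here no mean is ever observed.

## 2. Conditions for Uniform Convergence

A *demand* is a pair $(a,b)$, with location $a\in\mathbb R$ and level $b\ge0$. Given a tolerance $\eta>0$, a rule $t$ *meets* the demand if $r(\theta,t)\le b$ for some $\theta$ with $|\theta-a|\le\eta$. For $\gamma>0$, a finite set $S$ of demands is a *$\gamma$-conflict* if some random element $(a,b)$ of $S$ satisfies

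$$B(G)\ge Eb+\gamma,\qquad G\text{ the distribution of }a.\tag{3}$$

Thus no function of one observation can come close to all the levels in $S$ at their locations. A conflict that is minimal under inclusion has distinct locations, since mass can be moved to the lowest level at each location.

The class $\mathcal T$ *shatters* $S_1,\ldots,S_d$ if, whenever one demand is chosen from each $S_i$, some rule in $\mathcal T$ meets all the chosen demands. Define

$$V(\gamma,\eta)=\sup\{d:\ \mathcal T\text{ shatters a sequence of }d\ \gamma\text{-conflicts with tolerance }\eta\}.\tag{4}$$

This is nonincreasing in $\gamma$ and nondecreasing in $\eta$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every class $\mathcal T$ and all $\gamma,\eta>0$, with $V=V(\gamma,\eta)$,*

$$\epsilon_n(\mathcal T)\ge\gamma-9\eta\quad\text{if }n\le V,\qquad\quad\epsilon_n^{EB}(\mathcal T)\ge\gamma-9\eta-n/V\quad\text{for all }n,\tag{5}$$

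*and*

$$\epsilon_n(\mathcal T)\le\gamma+C\eta\quad\text{if }n\ge\eta^{-6}V.\tag{6}$$

The proof occupies Sections 4 and 5. The rules need not be bounded or smooth, and the class may vary with $n$. Both sample sizes are linear in $V$, with no logarithmic factor. We do not claim that the exponent 6 is the best possible, or that our estimator is easy to compute.

**Corollary 1.** *For every fixed $\mathcal T$, with $\sup\emptyset=0$,*

$$\lim_n\epsilon_n(\mathcal T)=\lim_n\epsilon_n^{EB}(\mathcal T)=\gamma^*(\mathcal T):=\sup\{\gamma>0:\ V(\gamma,\eta)=\infty\text{ for all }\eta>0\}.$$

Indeed, if $V(\gamma,\eta)=\infty$ for all $\eta$, then (5) gives $\epsilon_n^{EB}\ge\gamma$ for every $n$. Otherwise $V(\gamma,\eta)$ is finite for all small $\eta$, and (6) gives $\limsup\epsilon_n\le\gamma$.

The next result describes the obstruction. Call points *separated* if their mutual distances are at least 1. Write $S+c$ for $S$ with every location shifted by $c$.

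**Theorem 2.** *For each $\eta>0$ there are a constant $K$ and a finite list of finite sets of demands, both depending only on $\eta$, with the following property. If $\gamma>9\eta$ and $\epsilon_n(\mathcal T)>\gamma+C\eta$, then $\mathcal T$ shatters $S+c_1,\ldots,S+c_d$ for some $\gamma$-conflict $S$ on the list and some separated $c_1,\ldots,c_d$ with $d\ge n/K$.*

We now turn to classes of priors. Given a nonempty family $\mathcal A$ of nonempty Borel sets, let $\mathcal T(\mathcal A)$ consist of all rules with scope in $\mathcal A$. Then $\epsilon_n(\mathcal T(\mathcal A))$ is the minimax excess over the full Bayes risk, among priors carried by a member of $\mathcal A$. Both $\mathcal G(M)$ and $\mathcal G_m$ are of this kind.

For $0<u<1$, let $D(u,\mathcal A)$ be the supremum of the $d$ for which there are separated $c_1,\ldots,c_d$ such that, for every $s\in\{-1,1\}^d$, some $A\in\mathcal A$ contains points $\theta_1,\ldots,\theta_d$ with

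$$u\le s_i(\theta_i-c_i)\le1/u,\qquad1\le i\le d.\tag{7}$$

This definition involves neither risks nor the normal distribution.

**Theorem 3.** *For any sequence of families $\mathcal A_n$, the following are equivalent:*

(i) $\epsilon_n(\mathcal T(\mathcal A_n))\to0$;

(ii) $\epsilon_n^{EB}(\mathcal T(\mathcal A_n))\to0$;

(iii) $D(u,\mathcal A_n)=o(n)$ *for every $0<u<1$.*

**Example 1.** For the sets of at most $m$ points, $m\le D(u,\mathcal A)\le(1+2/u)m$. Uniform asymptotic optimality over $\mathcal G_{m_n}$ is therefore possible exactly when $m_n=o(n)$. Zhang (1997) asked for this range, and the bounds of Saha and Guntuboyina (2020) reach it up to logarithmic factors. For priors on $[-M_n,M_n]$ the exact condition is $M_n=o(n)$.

**Example 2.** Supports may be infinite. The condition holds for priors on the squares $\{k^2\}$, whose gaps tend to infinity, and fails for priors on the integers. It also fails for the one-parameter family of supports $\{\lambda k^2:k\ge1\}$, $1\le\lambda\le2$. To see this, note that $\bigcup_kk^2I$ contains a half-line for every open interval $I\subset[1,2]$. For large $c$, the interval $I$ thus has a subinterval on which some $\lambda k^2$ is near $c+1$, and another on which some $\lambda k^2$ is near $c-1$. Iteration gives $D(1/2,\mathcal A)=\infty$.

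When the condition fails for a fixed family, the limiting regret is determined by one-dimensional minimax risks. For a finite set $F$, let $m(F)$ be the maximum of $B(G)$ over priors on $F$. Call $F$ *$\eta$-free* if for every $d$ there are separated $c_1,\ldots,c_d$ such that, for all $a_1,\ldots,a_d\in F$, some $A\in\mathcal A$ has a point within $\eta$ of each $c_i+a_i$.

**Corollary 2.** *For every family $\mathcal A$,*

$$\gamma^*(\mathcal T(\mathcal A))=\lim_{\eta\downarrow0}\ \sup\{m(F):\ F\text{ is }\eta\text{-free}\}.$$

For the proof, observe that rounding to the nearest of several points at least $R$ apart has risk, at each of these points, at most

$$4EZ^2I\{|Z|\ge R/2\}\le48/R^2.\tag{8}$$

If $F$ is $\eta$-free, we may thin the $c_i$ and use (8) to shatter arbitrarily many translates of $F\times\{\eta\}$. Hence $\gamma^*\ge m(F)-10\eta$ by (5). Conversely, let $0<\gamma<\gamma^*$ and let $\eta$ be small. One member of the finite list in Theorem 2 occurs for infinitely many $n$. Its locations form an $\eta$-free set with $m(F)\ge\gamma$, and the corollary follows. For $\mathcal G(M)$ every finite set is $\eta$-free, and we recover Zhang's value 1.

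Zhang's estimator replaces $f_{G_n}$ by a sinc kernel estimate in the truncated rule $x+f'_{G_n}(x)/\max(f_{G_n}(x),\rho_n)$. Take the frequency cutoff $\sqrt{2\log n}$ and $\rho_n=n^{-1/4}$. His Theorem 1 implies that, uniformly over constant means, its average risk is at most

$$1-\int_{\{f_{G_n}\ge\rho_n\}}\frac{(f'_{G_n})^2}{f_{G_n}}+o(1).\tag{9}$$

He argued informally that truncation gives up little that could be learned. This has an exact form. Call $\mathcal T$ *local* if every scope is $\mathbb R$ and the class is closed under replacing $t(x)$ by $x$ outside any finite, possibly empty, union of bounded intervals.

**Theorem 4.** *For a fixed local class $\mathcal T$, the following are equivalent:*

(i) $\epsilon_n(\mathcal T)\to0$;

(ii) *for every $\beta>0$ there is a $K$ such that each set $\{\theta:r(\theta,t)\le1-\beta\}$, $t\in\mathcal T$, can be covered by $K$ unit intervals;*

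(iii) *Zhang's estimator satisfies* (2) *for all means, with $\epsilon\to0$.*

Locality is needed here: the single rule that rounds to the nearest multiple of 10 satisfies (i) but not (ii).

A common route to (2) is to choose within a class of rules whose risks can be estimated uniformly. Our last result shows that this route cannot yield Theorem 3. A class of $[0,1]$-valued functions $\psi$ is *uniformly Glivenko-Cantelli* if $E\sup_\psi|n^{-1}\sum_j\psi(\theta_j)-\int\psi\,dG|\to0$ for IID $\theta_j\sim G$, uniformly over finitely supported $G$.

**Theorem 5.** *There is a family $\mathcal A$ of finite sets with $\epsilon_n(\mathcal T(\mathcal A))\to0$ and the following property. Let $\mathcal T'$ be any class of rules with scope $\mathbb R$ for which $\{\min(r(\cdot,t),1):t\in\mathcal T'\}$ is uniformly Glivenko-Cantelli. Then some prior $G$ on a member of $\mathcal A$ satisfies*

$$\inf_{t\in\mathcal T'}\int r(\theta,t)dG(\theta)>B(G)+0.1.$$

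Theorem 2 is proved in Section 5, and Theorems 3-5 in Section 6.

## 3. Stability of the Bayes Risk

We first show that Bayes risks under a product distribution cannot be much reduced by a perturbation with small Kullback-Leibler divergence per coordinate.

**Lemma 1.** *Let $P$ and $Q$ be distributions of $(a,Y)=\{(a_j,Y_j),\,j\le d\}$, where the $a_j$ take finitely many real values and the pairs are independent under $P$. Suppose that, for $j$ in a set $\Lambda$, $Y_j$ is real and $E_P(Y_j-a_j)^4\le\kappa$. Then*

$$\sum_{j\in\Lambda}E_Q\mathrm{Var}_Q(a_j|Y)\ge\sum_{j\in\Lambda}E_P\mathrm{Var}_P(a_j|Y_j)-4\{2\kappa|\Lambda|\,\mathrm{KL}(Q\|P)\}^{1/2}.$$

**Proof.** Under each distribution, adjoin a copy $a'$ of $a$ that is conditionally independent of $a$ given $Y$. By the chain rule the divergence at most doubles. The triples $(a_j,a_j',Y_j)$ are independent under $P$. The divergences $K_j$ between their marginal distributions therefore satisfy $\sum_jK_j\le2\,\mathrm{KL}(Q\|P)$.

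Put $\xi_j=(a_j-a_j')^2/2$. Under either distribution its mean is the expected posterior variance of $a_j$. For $j\in\Lambda$, the Minkowski inequality gives $E_P\xi_j^2\le4\kappa$. Let $p$ and $q$ be the densities of the $j$th triple. Since $q\ge p-2\sqrt p(\sqrt p-\sqrt q)$ and $\int(\sqrt p-\sqrt q)^2\le K_j$,

$$E_Q\xi_j\ge E_P\xi_j-4(\kappa K_j)^{1/2}.$$

Sum over $\Lambda$ and apply the Schwarz inequality.

The next lemma is a standard form of the minimax theorem.

**Lemma 2.** *Let $W\sim N(\theta,\sigma^2)$, $\theta\in\Theta\subset\mathbb R$, and let $b:\Theta\to[0,\infty)$. If every finitely supported prior $G$ on $\Theta$ has Bayes risk at most $\int b\,dG$, then some function of $W$ has risk at most $b(\theta)$ throughout $\Theta$.*

**Proof.** Fix $\theta_0\in\Theta$. For a finite $F\subset\Theta$ containing $\theta_0$ and for $\delta>0$, consider the functions with risk at most $b+\delta$ on $F$. This set is nonempty. Otherwise a hyperplane would separate $b+\delta$ from the convex set of vectors dominating a risk vector, and would give a prior violating the hypothesis. The set is also convex, closed and bounded in $L^2(N(\theta_0,\sigma^2))$, hence weakly compact. These sets have the finite intersection property, so they have a common member.

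**Lemma 3.** *Let $\eta\le1/4$ and $\sigma^2=1/(1-2\eta)$. Let $S$ be a finite set of demands, located in a compact interval $I$, that is not a $\gamma$-conflict. Then there is a Borel function $t_S$ with values in $I$ such that*

$$E\{t_S(\theta+\sigma Z)-\theta\}^2\le b+\gamma+C_1\eta\tag{10}$$

*whenever $(a,b)\in S$, $\theta\in I$ and $|\theta-a|\le\eta$. Here $C_1$ is absolute.*

**Proof.** We may assume $S\ne\emptyset$. For each $\theta\in I$ within $\eta$ of a location of $S$, let $(a(\theta),b(\theta))$ be a demand of lowest level among those within distance $\eta$. Give $\theta$ a finitely supported prior, and let $G$ be the distribution of $a=a(\theta)$.

Apply Lemma 1 with $d=1$, with $P$ the distribution of $(a,\theta+\sigma Z)$ and $Q$ that of $(a,a+Z)$. Here $\kappa=O(1)$, and by convexity of the divergence

$$\mathrm{KL}(Q\|P)\le\tfrac12\{-2\eta-\log(1-2\eta)+\eta^2\}=O(\eta^2).$$

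Thus $a$ can be estimated from $\theta+\sigma Z$ with mean squared error at most $B(G)+O(\eta)$. As $B(G)\le1$ and $|\theta-a|\le\eta$, the same is true of $\theta$. Moreover $B(G)<Eb(\theta)+\gamma$, because $S$ is not a conflict. Apply Lemma 2 and project the resulting estimator onto $I$.

## 4. Proof of Theorem 1 (Part I)

We prove (5). Let $S_1,\ldots,S_d$ be shattered $\gamma$-conflicts, which may be taken minimal. Draw $(a_j,b_j)\in S_j$ independently according to the distributions in (3). Let $B_j$ be the Bayes risk of the distribution of $a_j$, and put $\bar B=d^{-1}\sum_jB_j$.

For each value of $a=(a_1,\ldots,a_d)$, shattering provides a rule $t\in\mathcal T$ and points $\mu_j=\mu_j(a)$ with $|\mu_j-a_j|\le\eta$ and $r(\mu_j,t)\le b_j$. Therefore

$$E\inf_{t\in\mathcal T}\frac1d\sum_{j=1}^dr(\mu_j,t)\le\bar B-\gamma.\tag{11}$$

Each $\mu_j$ may depend on the whole of $a$, and so may carry information about other coordinates. Lemma 1 controls this effect.

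Fix indices $i_1,\ldots,i_n\le d$, known to the statistician, and let $\theta_k=\mu_{i_k}$. Let $Y_j$ collect the observations with index $j$, and let $\Lambda$ be the set of indices that occur exactly once. Take $Q$ to be the distribution of $(a,Y)$, and $P$ the distribution obtained on replacing each $\mu_j$ by $a_j$. Then $\mathrm{KL}(Q\|P)\le n\eta^2/2$ and $\kappa=3$.

Put $x=n^{-1}\sum_{j\in\Lambda}B_j\le1$. By Lemma 1, any estimator of $(a_j,\,j\in\Lambda)$ has total risk at least $n(x-7\eta)$. By the Minkowski inequality, every estimator of the means then satisfies

$$\frac1n\sum_{k=1}^nE(\widehat\theta_k-\theta_k)^2\ge\{(x-7\eta)_+^{1/2}-\eta\}_+^2\ge x-9\eta.\tag{12}$$

If $n\le V$, take $d=n$ and $i_k=k$. Then $x=\bar B$, and (11) and (12) give the first part of (5).

For the second part, draw the $i_k$ independently and uniformly from $\{1,\ldots,d\}$. Given $a$, the means are IID from the empirical distribution of $\mu_1,\ldots,\mu_d$. Also $Ex=(1-1/d)^{n-1}\bar B\ge\bar B-n/d$. Thus $\epsilon_n^{EB}\ge\gamma-9\eta-n/d$ for every finite $d\le V$.

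## 5. Proof of Theorem 1 (Part II)

We prove (6). Since $\epsilon_n\le1$, we may assume that $\eta$ is smaller than a suitable absolute constant. All implied constants in this section are absolute.

Let $L=\eta\lceil\eta^{-7/4}\rceil$ and

$$\Gamma=(\eta\mathbb Z\cap[-L,L])\times(\eta\mathbb Z\cap[0,4L^2+\eta]).$$

This set has $h=O(\eta^{-7/4})$ locations and $N\le\eta^{-5}$ demands. A *grid conflict* is a minimal $\gamma$-conflict contained in $\Gamma+u$ for some $u\in\eta\mathbb Z$. It has at most $h$ elements, so each $\Gamma+u$ contains at most $N^h$ grid conflicts. We use only the following consequence of $n\ge\eta^{-6}V$:

$$\mathcal T\text{ shatters no sequence of more than }\eta^6n\text{ grid conflicts.}\tag{13}$$

The main step replaces $\mathcal T$ by a small family. It adapts the halving argument by which Alon, Hanneke, Holzman and Moran (2021) completed partial binary concepts. Their conflicts are pairs of labels, while ours may involve many demands.

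**Lemma 4.** *Assume* (13) *and fix $u_1,\ldots,u_n\in\eta\mathbb Z$. To every $t\in\mathcal T$ one can assign a sequence $(H_1,\ldots,H_n)$ so that:*

(a) *each $H_j$ is either blank or a subset of $\Gamma+u_j$, and at most $\eta^2n$ entries are blank;*

(b) *a nonblank $H_j$ is not a $\gamma$-conflict, and contains every demand in $\Gamma+u_j$ that $t$ meets;*

(c) *at most $\exp(\eta^2n)$ different sequences are used.*

**Proof.** A *pattern* is a set of indices $j\le n$, with a grid conflict in $\Gamma+u_j$ for each of them. For $\mathcal K\subset\mathcal T$, let $\Sigma_j(\mathcal K)$ be the set of patterns that use only indices $\ge j$ and are shattered by $\mathcal K$. The empty pattern counts exactly when $\mathcal K\ne\emptyset$. We shall use the bound $\sum_{i\le v}\binom ki\le(ek/v)^v$, valid for real $0<v\le k$. With (13) it gives

$$\log|\Sigma_1(\mathcal T)|\le\eta^6n\log(eN^h\eta^{-6})=O\{\eta^6nh\log(1/\eta)\}.\tag{14}$$

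For a nonempty $\mathcal K$ and a demand $\omega\in\Gamma+u_j$, let $\mathcal K_\omega$ consist of the rules in $\mathcal K$ that meet $\omega$. Put $p=|\Sigma_j(\mathcal K)|$ and

$$H_j(\mathcal K)=\Big\{\omega\in\Gamma+u_j:\ |\Sigma_{j+1}(\mathcal K_\omega)|>\frac{hp}{h+1}\Big\}.$$

We claim that $H_j(\mathcal K)$ is not a $\gamma$-conflict. Otherwise it contains a grid conflict $S$. For each $\omega\in S$, the set $\Sigma_{j+1}(\mathcal K_\omega)$ omits fewer than $p/(h+1)$ members of $\Sigma_j(\mathcal K)$. Since $|S|\le h$, more than $p/(h+1)$ patterns belong to all these sets. Adjoining $S$ at index $j$ to such a pattern gives a pattern shattered by $\mathcal K$. Hence more than $p/(h+1)$ members of $\Sigma_j(\mathcal K)$ use index $j$. Every $\Sigma_{j+1}(\mathcal K_\omega)$ omits all of them, a contradiction.

Given $t$, start from $\mathcal K=\mathcal T$ and go through $j=1,\ldots,n$. If $H_j(\mathcal K)$ contains every demand in $\Gamma+u_j$ that $t$ meets, set $H_j=H_j(\mathcal K)$ and keep $\mathcal K$. Otherwise choose such a demand $\omega$ outside $H_j(\mathcal K)$, record $(j,\omega)$, leave $H_j$ blank, and replace $\mathcal K$ by $\mathcal K_\omega$. This gives (b).

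The count $|\Sigma_j(\mathcal K)|$ never increases, and it is multiplied by at most $h/(h+1)$ whenever a pair is recorded. It stays at least 1 because $t$ remains in $\mathcal K$. By (14), the number of recorded pairs is at most

$$(h+1)\log|\Sigma_1(\mathcal T)|=O\{\eta^{5/2}\log(1/\eta)\}\,n\le\eta^{9/4}n.$$

This gives (a). The recorded pairs determine the whole sequence, and they are chosen from $nN$ possibilities. The logarithm of the number of sequences is thus at most $\eta^{9/4}n\log(eN\eta^{-9/4})\le\eta^2n$, which is (c).

We also need the exponential weighting inequality of Leung and Barron (2006) and Dalalyan and Tsybakov (2008). Let $Y\sim N(\theta,\tau^2I_n)$, and let $\mu^1,\ldots,\mu^k$ be fixed vectors. Their average $\widehat\mu$ with weights $w_l\propto\exp\{-\|Y-\mu^l\|^2/(4\tau^2)\}$ satisfies

$$E\|\widehat\mu-\theta\|^2\le\min_l\|\mu^l-\theta\|^2+4\tau^2\log k.\tag{15}$$

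Indeed, Stein's unbiased estimate of its risk is $\sum_lw_l\|Y-\mu^l\|^2-n\tau^2$, and the sum exceeds $\min_l\|Y-\mu^l\|^2$ by at most $4\tau^2\log k$.

**Proof of (6).** By randomization, convert each $X_j$ into independent variables

$$U_j\sim N(\theta_j,1/\eta),\qquad Y_j\sim N(\theta_j,1/\eta),\qquad W_j\sim N(\theta_j,1/(1-2\eta)).$$

This is possible because their precision-weighted average is sufficient and has the distribution of $X_j$. Such splitting is a familiar device in aggregation (cf. Nemirovski (2000)). We use $U$ to locate the means, $W$ to estimate them, and $Y$ to combine the estimates.

Let $u_j$ be the point of $\eta\mathbb Z$ nearest to $U_j$, put $I_j=[u_j-L,u_j+L]$, and apply Lemma 4. Each of its sequences gives a candidate vector $\mu$. We set $\mu_j=W_j$ if $H_j$ is blank, and otherwise $\mu_j=t_{H_j}(W_j)\in I_j$ as in Lemma 3. Since $(u_1,\ldots,u_n)$ takes countably many values, these choices are measurable. Combine the candidates by (15), with $\tau^2=1/\eta$. By (c), the last term of (15) contributes at most $4\eta$ to the average risk.

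Fix the means and $t\in\mathcal T$, and consider the candidate assigned to $t$. Its sequence depends on $U$ but not on $W$. By (a), the blank entries contribute at most $2\eta^2$ to its average risk. For a nonblank entry, condition on $U$ and distinguish three cases.

*Case 1: $\theta_j\in I_j$ and $r(\theta_j,t)\le4L^2$.* Round $\theta_j$ to the grid and round $r(\theta_j,t)$ upward. The resulting demand is met by $t$, so it belongs to $H_j$. By (10) the conditional risk is at most $r(\theta_j,t)+\gamma+(C_1+1)\eta$.

*Case 2: $\theta_j\in I_j$ and $r(\theta_j,t)>4L^2$.* The loss is at most $4L^2<r(\theta_j,t)$.

*Case 3: $\theta_j\notin I_j$.* The loss is at most $4(u_j-\theta_j)^2\le4|u_j-\theta_j|^{10}/L^8$. The last quantity has expectation $O(\eta^{-5}\eta^6)=O(\eta)$.

The combined estimator therefore has average risk at most $n^{-1}\sum_jr(\theta_j,t)+\gamma+O(\eta)$. It does not depend on $t$, so (2) holds with $\epsilon=\gamma+C\eta$. Taking its conditional expectation given $X_1,\ldots,X_n$ removes the randomization without increasing the risk.

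**Proof of Theorem 2.** The hypothesis forces $\eta<1/C$, so the preceding construction applies. Take as the list the nonempty subsets of $\Gamma$ with at most $h$ elements. If $\epsilon_n>\gamma+C\eta$, then (13) fails, and more than $\eta^6n$ grid conflicts are shattered. More than $\eta^6n/N^h$ of them are translates of one $S$ on the list.

No translate occurs $h$ times. Otherwise a single rule $t$ would meet all its demands. In Section 4 with $n=d=1$, the estimator $t(X_1)$ would then have Bayes risk at most $B_1-\gamma$, contrary to (12) and $\gamma>9\eta$.

There are thus at least $\eta^6n/(hN^h)$ distinct shifts, all in $\eta\mathbb Z$. Keeping the first and then every $\lceil1/\eta\rceil$th one makes them separated.

## 6. Proofs of Theorems 3, 4 and 5

**Proof of Theorem 3.** Clearly (i) implies (ii).

Suppose that (i) fails. Choose $\eta<1$ and $\gamma=10\eta$ so that $\epsilon_n>\gamma+C\eta$ infinitely often, and apply Theorem 2. A Bayes risk is at most the variance of the prior, so the two extreme locations of $S$ are at least $2\sqrt\gamma$ apart. They are at most $2L$ apart. Choosing one of these two locations in each $S+c_i$ shows that the midpoints satisfy (7) for any $u<\min\{1,\sqrt\gamma-\eta,1/(L+\eta)\}$. Thus $D(u,\mathcal A_n)\ge n/K$ infinitely often, and (iii) fails.

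Finally suppose that (iii) fails, so that $D(u,\mathcal A_n)\ge\alpha n$ along a subsequence, with $0<\alpha\le1$. Fix an integer $R\ge4/u$. By thinning, we obtain $d=\lceil\alpha n/R\rceil$ points $c_i$ at least $R$ apart. For each sign vector $s$, choose points $\mu_i(s)$ in one member of $\mathcal A_n$ as in (7). Let $s$ be uniform on $\{-1,1\}^d$, and let the means be IID from

$$G_s=(1-p)\delta_{\mu_1(s)}+\frac pd\sum_{i=1}^d\delta_{\mu_i(s)},\qquad p=\frac{u^2\alpha}{4R}.$$

The atoms are at least $R/2$ apart, so $B(G_s)\le192/R^2$ by (8).

Consider the estimation of any one mean. Reveal which of the $d+1$ terms of $G_s$ produced each observation, and let $\mathcal F$ be generated by the other $n-1$ observations and their labels. The observations from the first term reduce to their average, which carries information at most $\frac12\log(1+n/u^2)$ about $s$. Each remaining observation carries at most $1/(2u^2)$. For large $n$ in the subsequence, the mutual informations therefore satisfy

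$$\sum_{i=1}^dI(s_i;\mathcal F)\le I(s;\mathcal F)\le\frac12\log(1+n/u^2)+\frac{np}{2u^2}\le\frac d4.$$

With $q_i=P\{s_i=1|\mathcal F\}$, Pinsker's inequality gives

$$\frac1d\sum_{i=1}^dE\min(q_i,1-q_i)\ge\frac12-\frac1{\sqrt8}>\frac17.$$

Suppose that the current mean comes from the $i$th term of the sum. On $|x-c_i|\le1/u$, the density of its observation is at least $\varphi(2/u)$ for every $s$. At each such $x$, the estimate errs by at least $u$ for one of the two values of $s_i$. Its conditional risk is thus at least $2u\varphi(2/u)\min(q_i,1-q_i)$. Consequently

$$\epsilon_n^{EB}\ge\frac{\alpha u^3\varphi(2/u)}{14R}-\frac{192}{R^2}.$$

For large $R$ this is a positive constant, and (ii) fails.

**Proof of Theorem 4.** Clearly (iii) implies (i).

Suppose that (ii) fails for some $\beta$, necessarily at most 1. Put $b(0)=1-\beta/2$ and $b(a)=1$ for $a\ne0$. A single observation is admissible for its mean (Blyth (1951)), so no estimator has risk at most $b$ everywhere. By Lemma 2 there are a finite set $F$ and a $\gamma>0$ such that $S=\{(a,b(a)+\gamma):a\in F\}$ is a $\gamma$-conflict. Choose $w$ with $EZ^2I\{|Z|>w\}\le\beta/2$.

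For any $d$ and $R$, there are a rule $t\in\mathcal T$ and points $c_1,\ldots,c_d$, at least $R$ apart, with $r(c_i,t)\le1-\beta$. Given $a_1,\ldots,a_d\in F$, retain $t$ on the intervals $[c_i-w,c_i+w]$ with $a_i=0$, and use the identity elsewhere. The new rule belongs to $\mathcal T$. By a change of measure on each of the other intervals, its risk at $c_i+a_i$ is at most

$$b(a_i)+\sum_{k\ne i}2(1+\Delta_k^2)\exp(w\Delta_k-\Delta_k^2/2),\qquad\Delta_k=|c_i+a_i-c_k|.$$

For large $R$ the sum is at most $\gamma$, uniformly in $d$. Hence the sets $S+c_i$ are shattered with every tolerance, and (i) fails by Corollary 1.

Now assume (ii). Fix $\beta>0$, $t\in\mathcal T$ and a prior $G$, and let $\theta\sim G$, $X=\theta+Z$ and $f=f_G$. For $w\ge1$, put

$$\chi(x)=\exp\{-\mathrm{dist}(x,A)/w\},\qquad A=\{\theta:r(\theta,t)\le1-\beta\}.$$

We may assume $A\ne\emptyset$, since otherwise (17) below is immediate. Then $\int\chi\le K(1+2w)$. Let

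$$g(X)=-\frac{E\{\chi(\theta)Z|X\}}{E\{\chi(\theta)|X\}},\qquad\xi=-2Zg(X)-g^2(X).$$

The rule $x+g(x)$ is Bayes for the measure $\chi\,dG$, and $\chi=1$ on $A$. Hence

$$1-Er(\theta,t)\le\beta+E\chi(\theta)\{1-r(\theta,t)\}\le\beta+E\chi(\theta)\xi.\tag{16}$$

The Jensen inequality gives $E\chi(\theta)g^4(X)\le3$, so that $E\chi(\theta)\xi^2\le27$. Also $|\chi(X)-\chi(\theta)|\le\chi(\theta)(e^{|Z|/w}-1)$. Since $E(Z|X)=-(f'/f)(X)$, it follows that

$$E\chi(\theta)\xi\le E\chi(X)\xi+O(1/w)\le\int\chi\frac{(f')^2}f+O(1/w).$$

By the Schwarz inequality and $E(f'/f)^4(X)\le3$, the part of the last integral over $\{f<\rho\}$ is at most $(3\rho\int\chi)^{1/2}$. With (16), this yields

$$1-\int_{\{f\ge\rho\}}\frac{(f')^2}f\le\int r(\theta,t)dG(\theta)+\beta+O(1/w)+\{3\rho K(1+2w)\}^{1/2},\tag{17}$$

uniformly in $G$ and $t$. Insert (17) into (9), and let $n\to\infty$, $w\to\infty$ and $\beta\to0$ in this order. This proves (iii).

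**Proof of Theorem 5.** We use two published facts.

(A) For every $k$ there is a set $\mathcal H_k\subset\{-1,1,*\}^k$ in which no two coordinates exhibit all four sign combinations, and which has the following property. Any subset of $\{-1,1\}^k$ that contains a completion of every member of $\mathcal H_k$ has at least $\exp\{(\log k)^{2-o(1)}\}$ elements. Here a completion replaces each $*$ by a sign. This was proved by Alon, Hanneke, Holzman and Moran (2021), using the construction of Balodis, Ben-David, Göös, Jain and Kothari (2021).

(B) On any $k$ points, a uniformly Glivenko-Cantelli class of $[0,1]$-valued functions can be covered by $\exp\{O((\log k)^{3/2})\}$ balls of radius $0.05$ in the supremum norm, with a constant depending only on the class. Such a class has finite fat-shattering dimension at every scale (Alon, Ben-David, Cesa-Bianchi and Haussler (1997)), and the covering bound then follows from Rudelson and Vershynin (2006, Theorem 4.4).

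Index the coordinates of $\mathcal H_1,\mathcal H_2,\ldots$ by disjoint blocks of positive integers. Let $\mathcal A$ consist of the nonempty sets

$$A_y=\{100i^2+y_i:\ y_i\ne*\},\qquad y\in\textstyle\bigcup_k\mathcal H_k.$$

Fix $u$. Outside a bounded interval, each of the separated points in (7) must lie between $100i^2-1$ and $100i^2+1$ for some $i$, and the sign realized there by $A_y$ is $y_i$. Two different indices $i$ cannot both be involved, as they do not exhibit all four sign combinations. Hence $D(u,\mathcal A)<\infty$, and $\epsilon_n(\mathcal T(\mathcal A))\to0$ by Theorem 3.

Suppose that the conclusion fails for $\mathcal T'$. By (8), $B(G)<0.01$ for every prior on $A_y$. The minimax theorem on this finite set then gives a convex combination $\psi_y$ of the functions $\min(r(\cdot,t),1)$, $t\in\mathcal T'$, with $\psi_y\le0.2$ on $A_y$. Every rule satisfies

$$r(c-1,t)+r(c+1,t)\ge2\int\min\{\varphi(x-1),\varphi(x+1)\}dx>0.6.$$

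This bound survives truncation at 1 and convex combination. Therefore $\psi_y(100i^2+1)$ is at most $0.2$ if $y_i=1$ and at least $0.4$ if $y_i=-1$.

The convex hull of a uniformly Glivenko-Cantelli class has the same property, so (B) applies to the functions $\psi_y$. Cover them on the points $100i^2+1$ of the $k$th block. Turn each center into a sign vector, taking $1$ where its value is below $0.3$ and $-1$ elsewhere. These $\exp\{O((\log k)^{3/2})\}$ vectors include a completion of every $y\in\mathcal H_k$, which contradicts (A) for large $k$.
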